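# A Uniform Limit Theorem with Optimal Rate for Multidimensional Means of the Dirichlet-Ferguson Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** No Gaussian approximation of means of the Dirichlet-Ferguson measure can hold uniformly in the parameter. We show that a uniform theorem does hold with infinitely divisible laws in place of Gaussian ones. If the parameter has total mass $\beta$, then every $d$-dimensional vector of means is within total variation distance $1200\,d/\beta$ of a suitably centered integral with respect to the gamma measure. The only assumption is that the means exist. The order is optimal in the worst case: for all $d$ and $\beta$, some vector of means is at distance at least $c\min\{1,d/\beta\}$ from every infinitely divisible law, where $c>0$ is an absolute constant. This solves the analogue for Dirichlet-Ferguson means of Kolmogorov's uniform approximation problem. We give applications to posterior means, linear transformations of Dirichlet vectors, Pitman-Yor means with positive concentration, and Gaussian approximation under a third moment condition.

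*2010 Mathematics Subject Classification.* 60F05; 60G57; 60E07.

*Key words and phrases.* Dirichlet-Ferguson Measure; Gamma Measure; Infinitely Divisible Approximation; Total Variation Distance; Uniform Limit Theorem.

## 1. Introduction

Let $\mathbb X$ be a Polish space, let $\sigma$ be a Borel measure on $\mathbb X$ with total mass $\beta\in(0,\infty)$, and let $\eta$ be the Dirichlet-Ferguson measure with parameter $\sigma$, the basic prior of nonparametric Bayesian statistics (Ferguson (1973)). For a measurable kernel $\mathbf h:\mathbb X\to\mathbb R^d$ we study the vector of means
$$\mathbf I=\mathbf I(\eta,\mathbf h):=\int_{\mathbb X}\mathbf h\,\mathrm d\eta .$$
By Feigin and Tweedie (1989), this integral converges absolutely a.s. if and only if
$$\int_{\mathbb X}\log(1+\|\mathbf h\|)\,\mathrm d\sigma<\infty, \tag{1.1}$$
which we assume throughout. Observing $n$ data points adds $n$ unit atoms to $\sigma$. Hence a result valid for all parameters covers the posterior as well as the prior, whatever the data.

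The exact law of $\mathbf I$ has been studied at length, see Cifarelli and Regazzini (1990), Diaconis and Kemperman (1996), Lijoi and Regazzini (2004) and the survey Lijoi and Prünster (2009). The resulting formulas are hard to use, and this has motivated approximations for large $\beta$. Flint and Torrisi (2023) proved a quantitative central limit theorem for $d=1$. Torrisi (2023) treated general $d$, in two smooth distances and in the convex distance. His bounds involve moments of $\mathbf h$ of order three or four. For the linear transformations of Dirichlet vectors which he considers, they are of order $\beta^{-1/2}$ in the smooth distances and $\beta^{-1/4}$ in the convex distance.

Conditions on $\sigma$ and $\mathbf h$ are unavoidable in such results. If $\mathbf h$ has the Cauchy law under $\sigma/\beta$, then so has $\mathbf I$, for every $\beta$. If $\mathbf h$ is the indicator of a set of mass one, then $\beta\mathbf I$ is nearly exponential. It is therefore natural to ask what a large total mass implies *by itself* about the law of $\mathbf I$.

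For sums of $n$ independent and identically distributed random variables, the corresponding question is Kolmogorov's uniform approximation problem. Kolmogorov (1956) proved that the law of the sum is close to an infinitely divisible law, uniformly in the law of the summands. Arak found the exact rate $n^{-2/3}$ in the Kolmogorov distance, see Arak and Zaitsev (1988). In total variation the statement is false (Zaitsev (1991)). For Dirichlet-Ferguson means, the closest result known to us is the following.

**Theorem 1.1** (Diaconis and Freedman (1987)). *Let $(Y_1,\dots,Y_n)$ be uniformly distributed on the simplex and let $d\le n-2$. The total variation distance between $(nY_1,\dots,nY_d)$ and a vector of independent standard exponential variables is at most $(d+1)/(n-d-1)$.*

Dümbgen et al. (2021) give sharp bounds of this kind for coordinates of general Dirichlet vectors. These results rest on explicit densities. Applied to $\mathbf I$, they are informative only when $\mathbf h$ is constant outside a set of mass much smaller than $\beta$. We are not aware of an earlier bound which is uniform in $\sigma$ and $\mathbf h$, even for $d=1$.

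In this paper we determine the order of the uniform error for every dimension and every total mass. Let $\mathcal D_d$ be the class of infinitely divisible laws on $\mathbb R^d$, and put
$$\Delta(d,\beta):=\sup_{\sigma,\mathbf h}\ \inf_{Q\in\mathcal D_d}d_{TV}(\mathbf I(\eta,\mathbf h),Q).$$
The supremum is over all $\mathbb X$, all $\sigma$ with total mass $\beta$, and all $\mathbb R^d$-valued $\mathbf h$ satisfying (1.1).

**Theorem 1.2.** *There is an absolute constant $c>0$ such that, for all $d\in\mathbb N$ and $\beta>0$,*
$$c\min\{1,d/\beta\}\le\Delta(d,\beta)\le\min\{1,1200\,d/\beta\}.$$

Thus uniform approximation is possible exactly when $d/\beta\to0$. We have not tried to optimize the constant. The upper bound is achieved by
$$\mathbf J_m:=m+\frac1\beta\int_{\mathbb X}(\mathbf h-m)\,\mathrm d\gamma, \tag{1.2}$$
where $\gamma$ is the gamma measure with shape $\sigma$ and $m\in\mathbb R^d$ is suitably chosen (Theorem 4.1). The choice of $m$ matters: the expectation of $\mathbf I$ does not work, even for bounded kernels (Remark 4.2). We use the location functional of a multivariate Student likelihood with $\beta/96-d$ degrees of freedom or, in degenerate cases, a limit of such functionals.

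The vector $\mathbf J_m$ is a random dilation of $\mathbf I$ about $m$, by a factor $1+O(\beta^{-1/2})$. So we have to show that the law of $\mathbf I$ is insensitive to dilations, although $\sigma$ may be atomic, heavy-tailed or almost degenerate. The Student equations split the generator of the dilations into two parts. The first is carried essentially by a set of $\sigma$-mass $O(d)$, and is absorbed by rescaling the jumps of $\gamma$. The second acts as a random translation, and is absorbed by an integration by parts formula whose weight has second moment $O(d)$ (Lemma 3.3). For the lower bound (Theorem 4.3) we show that an infinitely divisible law cannot reproduce both the boundary of the support of a Dirichlet vector and the negative dependence of its coordinates.

Section 2 recalls the gamma measure and Section 3 contains the preliminaries. The two bounds are proved in Section 4, and Section 5 is devoted to applications. The proofs of three lemmas are in the Appendix. The letters $c,C$ denote positive absolute constants which may change from line to line.

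## 2. The Dirichlet-Ferguson measure and the gamma measure

The gamma measure with shape $\sigma$ is $\gamma:=\sum_ja_j\varepsilon_{x_j}$, where $\varepsilon_x$ is the Dirac measure at $x$ and $\{(a_j,x_j)\}$ is a Poisson process on $(0,\infty)\times\mathbb X$ with intensity $a^{-1}e^{-a}\mathrm da\,\sigma(\mathrm dx)$. We use the following standard facts, see Ferguson (1973) and Lijoi and Prünster (2009).

The total mass $G:=\gamma(\mathbb X)$ has the gamma law with shape $\beta$ and rate one. The measure $\eta:=\gamma/G$ is Dirichlet-Ferguson with parameter $\sigma$, and is independent of $G$. Consequently,
$$\mathbf J_m=m+\frac G\beta(\mathbf I-m),\qquad G\text{ independent of }\mathbf I. \tag{2.1}$$

If $z:\mathbb X\to\mathbb R^n$ satisfies (1.1), then $V:=\int z\,\mathrm d\gamma$ is infinitely divisible and
$$\mathbb E e^{i\langle t,V\rangle}=\exp\Big(-\int\log(1-i\langle t,z\rangle)\,\mathrm d\sigma\Big),\qquad t\in\mathbb R^n. \tag{2.2}$$
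In particular $\mathbf J_m$ is infinitely divisible, and the $k$-th cumulant of $\int g\,\mathrm d\gamma$ is $(k-1)!\int g^k\mathrm d\sigma$ for $g\in L^k(\sigma)$. Applying (2.2) to $(z,g)$ and differentiating in the last variable gives, for bounded $g$,
$$\mathbb E\Big[e^{i\langle t,V\rangle}\int g\,\mathrm d\gamma\Big]=\mathbb E e^{i\langle t,V\rangle}\int\frac{g}{1-i\langle t,z\rangle}\,\mathrm d\sigma . \tag{2.3}$$

## 3. Preliminaries

### 3.1. Distances and the Fourier-Stieltjes norm

We write $d_{TV}(\mathbf X,\mathbf Y)$ for the supremum of $|\mathbb P(\mathbf X\in B)-\mathbb P(\mathbf Y\in B)|$ over Borel sets $B$, and $d_c(\mathbf X,\mathbf Y)$ for the supremum over convex Borel sets. Either argument may be replaced by its law. The distance $d_{TV}$ is lower semicontinuous under weak convergence.

If $f$ is the Fourier transform of a finite signed measure on $\mathbb R^n$, let $\|f\|_*$ be the total variation norm of that measure. This norm is submultiplicative and equals one on characteristic functions. For an integrable real random variable $Y$ and a random vector $V$,
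$$\big\|t\mapsto\mathbb E[Ye^{i\langle t,V\rangle}]\big\|_*\le\mathbb E|Y|. \tag{3.1}$$
Note that $t\mapsto(1-i\langle t,z\rangle)^{-1}$ is a characteristic function for each $z\in\mathbb R^n$.

### 3.2. The centering

Put $\kappa:=96$.

**Definition 3.1.** A point $m\in\mathbb R^d$ is a *center* of $(\sigma,\mathbf h)$ if there is an invertible matrix $A$ such that $y:=A(\mathbf h-m)$ satisfies
$$\int\frac{y}{1+\|y\|^2}\,\mathrm d\sigma=0,\qquad\int\frac{yy^T}{1+\|y\|^2}\,\mathrm d\sigma=\kappa\,\mathrm{Id}. \tag{3.2}$$

These are the likelihood equations for the location and scatter of a Student law with $\beta/\kappa-d$ degrees of freedom. Their theory is due to Kent and Tyler (1991) and Dudley et al. (2009). We need only the following special case, which we prove in the Appendix for completeness.

**Lemma 3.2.** *If $\sigma(\mathbf h\notin H)>\kappa d$ for every affine hyperplane $H\subset\mathbb R^d$, then $(\sigma,\mathbf h)$ has a center.*

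### 3.3. An integration by parts formula

The next lemma bounds the Fisher information of a gamma integral by a multiple of the dimension.

**Lemma 3.3.** *Let $\tau$ be a finite measure on $\mathbb X$, and let $z:\mathbb X\to\mathbb R^n$ satisfy (1.1) with respect to $\tau$. Suppose that $z=\lambda\tilde z$ for measurable functions $\lambda\ge1$ and $\tilde z$ such that*
$$\|\tilde z\|\le1,\qquad\int\tilde z\tilde z^T\mathrm d\tau=24\,\mathrm{Id}.$$
*Then there are random vectors $V,H$ such that $V$ has the law of the integral of $z$ with respect to the gamma measure with shape $\tau$, and*
$$\mathbb EH=0,\qquad\mathbb E\|H\|^2\le2n,\qquad\mathbb E[He^{i\langle t,V\rangle}]=it\,\mathbb Ee^{i\langle t,V\rangle},\quad t\in\mathbb R^n.$$

### 3.4. A Dirichlet vector

The lower bound uses the following example. Let $\beta\ge2$, let $k$ be an integer with $1\le k\le\beta/2$, and put $\ell:=k/4\in[1/4,\beta/8]$. Let $G_0,\dots,G_{2k}$ be independent gamma variables with rate one, where $G_0$ has shape $\beta-2\ell$ and the others have shape $1/4$. Put
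$$\mathbf X:=\frac{\beta\,(G_1,\dots,G_{2k})}{G_0+\dots+G_{2k}}. \tag{3.3}$$
This is a vector of means of a Dirichlet-Ferguson measure with total mass $\beta$. For $x\in\mathbb R^{2k}$ write
$$s_1(x):=\sum_{i\le k}x_i,\qquad s_2(x):=\sum_{i>k}x_i .$$
Let $K:=[0,\infty)^{2k}$ and $a^-:=\max\{-a,0\}$. Define $f(a):=\max\{-1,\min\{1,(a-\ell)/(8\sqrt\ell)\}\}$.

**Lemma 3.4.** *For $j=1,2$ we have:*

*(i) $\mathbb Es_j(\mathbf X)=\ell$ and $\ell/2\le\operatorname{Var}s_j(\mathbf X)\le\ell$.*

*(ii) $\mathbb P(\mathbf X+z\notin K)\ge c\min\{1,s_j(z)^-\}^{1/4}$ for all $z\in\mathbb R^{2k}$.*

*(iii) $\operatorname{Cov}\big(f(s_1(\mathbf X)),f(s_2(\mathbf X))\big)\le-c\,\ell/\beta$.*

## 4. Uniform Limit Theorems

Theorem 1.2 follows from Theorems 4.1 and 4.3 below. Its upper bound is trivial when $\beta\le1200\,d$.

### 4.1. The upper bound

**Theorem 4.1.** *Assume (1.1) and $\beta>1200\,d$. Then:*

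*(i) If $m$ is a center of $(\sigma,\mathbf h)$, then*
$$d_{TV}(\mathbf I,\mathbf J_m)\le1200\,d/\beta \tag{4.1}$$
*and*
$$d_{TV}\big(\mathbf I,\ m+e^\theta(\mathbf I-m)\big)\le24\sqrt d\,|\theta|,\qquad\theta\in\mathbb R. \tag{4.2}$$

*(ii) Whether or not a center exists, there is $m\in\mathbb R^d$ for which (4.1) and (4.2) hold.*

*Proof of Part (i).* Let $A$ and $y$ be as in Definition 3.1. We proceed in four steps.

*Step 1: Splitting the generator of the dilations.* Taking the trace in (3.2) gives $\int(1+\|y\|^2)^{-1}\mathrm d\sigma=\beta-\kappa d$. Set
$$\chi:=\frac{\beta}{\beta-\kappa d}\le\frac{25}{23},\qquad b:=\sqrt{\frac{\kappa}{\beta-\kappa d}}\le1 .$$
Define the $\mathbb R^{d+1}$-valued functions $z:=(y,b)$ and $\tilde z:=z/\sqrt{1+\|y\|^2}$. By (3.2) and the choice of $b$,
$$\|\tilde z\|\le1,\qquad\int\tilde z\tilde z^T\mathrm d\sigma=\kappa\,\mathrm{Id}. \tag{4.3}$$
So Lemma 3.3 applies with $\tau=\sigma/4$ and $n=d+1$. Let $(V'',H)$ be the pair which it provides, let $\varphi$ be the characteristic function of $V''$, and put $\Gamma:=\mathbb E[HH^T]$. Then $\operatorname{Tr}\Gamma\le2(d+1)\le4d$.

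Now put $z_0:=(0,b)$ and
$$w:=\frac{\chi}{1+\|y\|^2},\qquad u:=1-w,\qquad r:=wz-z_0 .$$
The functions $u$ and $r$ are bounded, and
$$(y,0)=z-z_0=uz+r. \tag{4.4}$$
We have $\int w\,\mathrm d\sigma=\beta$, and $\int wz\,\mathrm d\sigma=\beta z_0$ by (3.2). Therefore
$$\int u\,\mathrm d\sigma=0,\qquad\int r\,\mathrm d\sigma=0. \tag{4.5}$$
Since $0\le w\le\chi$, we get $\int u^2\mathrm d\sigma=\int w^2\mathrm d\sigma-\beta\le(\chi-1)\beta=\chi\kappa d$. In the order of symmetric matrices, (4.3) gives
$$\int rr^T\mathrm d\sigma=\int w^2zz^T\mathrm d\sigma-\beta z_0z_0^T\le\chi^2\kappa\,\mathrm{Id}.$$
With $M^2:=\chi^2\kappa d\le114\,d$, it follows that
$$\int u^2\mathrm d\sigma\le M^2,\qquad\int\langle r,\Gamma r\rangle\,\mathrm d\sigma\le4M^2. \tag{4.6}$$

*Step 2: Differentiating along the dilations.* Let
$$V:=\int z\,\mathrm d\gamma=\big(GA(\mathbf I-m),\,bG\big).$$
Its characteristic function is $\varphi^4$. Let $T_\theta$ be the linear map of $\mathbb R^{d+1}$ which multiplies the first $d$ coordinates by $e^\theta$ and fixes the last one. Then $T_\theta V$ has characteristic function $f_\theta:=\varphi^4\circ T_\theta$. Define
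$$a_x(t):=\frac{i\langle t,z(x)-z_0\rangle}{1-i\langle t,z(x)\rangle},\qquad\mathcal A:=\int a_x\,\sigma(\mathrm dx),\qquad\mathcal B:=\int a_x^2\,\sigma(\mathrm dx).$$
We have $|a_x(t)|\le1+\|t\|$ and $\partial_\theta(a_x\circ T_\theta)=(a_x+a_x^2)\circ T_\theta$. So we may differentiate (2.2) twice under the integral sign, and we find
$$\partial_\theta f_\theta=g_1\circ T_\theta,\qquad\partial^2_\theta f_\theta=g_2\circ T_\theta, \tag{4.7}$$
where
$$g_1:=\mathcal A\varphi^4,\qquad g_2:=(\mathcal A^2+\mathcal A+\mathcal B)\varphi^4 .$$

*Step 3: Bounding $\|g_1\|_*$ and $\|g_2\|_*$.* By (4.4), omitting the argument $x$ of $u$, $r$ and $z$,
$$a_x(t)=u\Big(\frac1{1-i\langle t,z\rangle}-1\Big)+\frac{i\langle t,r\rangle}{1-i\langle t,z\rangle}. \tag{4.8}$$
Lemma 3.3 gives $i\langle t,r\rangle\varphi(t)=\mathbb E[\langle r,H\rangle e^{i\langle t,V''\rangle}]$. Hence, by (3.1),
$$\|a_x\varphi\|_*\le2|u|+\langle r,\Gamma r\rangle^{1/2}.$$
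By (4.6) and Minkowski's inequality,
$$\|\mathcal B\varphi^2\|_*\le\int\|a_x\varphi\|_*^2\,\sigma(\mathrm dx)\le16M^2. \tag{4.9}$$

To bound $\mathcal A$ we use the cancellations (4.5). Let $\gamma'$ be a gamma measure with shape $\sigma/4$, independent of $(V'',H)$. Put
$$V':=\int z\,\mathrm d\gamma',\qquad U:=\int u\,\mathrm d\gamma',\qquad R:=\int r\,\mathrm d\gamma'.$$
By (4.8), (4.5) and (2.3),
$$\mathcal A(t)\varphi(t)=\varphi(t)\int\frac{u+i\langle t,r\rangle}{1-i\langle t,z\rangle}\,\mathrm d\sigma=4\,\mathbb E\big[(U+i\langle t,R\rangle)e^{i\langle t,V'\rangle}\big].$$
Multiplying by $\varphi(t)$ and applying Lemma 3.3 conditionally on $\gamma'$, we obtain
$$\mathcal A(t)\varphi(t)^2=4\,\mathbb E\big[(U+\langle R,H\rangle)e^{i\langle t,V'+V''\rangle}\big].$$
The variables $U$, $R$ and $H$ are centered, and $H$ is independent of $(U,R)$. Thus
$$\mathbb E(U+\langle R,H\rangle)^2=\frac14\int\big(u^2+\langle r,\Gamma r\rangle\big)\,\mathrm d\sigma\le\frac54M^2,$$
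and (3.1) gives $\|\mathcal A\varphi^2\|_*\le2\sqrt5\,M$. Writing $\mathcal A^2\varphi^4=(\mathcal A\varphi^2)^2$ and using (4.9), we conclude that
$$\|g_1\|_*\le2\sqrt5\,M\le48\sqrt d,\qquad\|g_2\|_*\le36M^2+2\sqrt5\,M\le4200\,d. \tag{4.10}$$

*Step 4: Conclusion.* For $j=1,2$, let $\lambda_j$ be the signed measure with Fourier transform $g_j$. Its total mass is $g_j(0)=0$, so $|\lambda_j(E)|\le\|g_j\|_*/2$ for every Borel set $E$.

Fix a Borel set $B\subset\mathbb R^d$ and put
$$E:=\{(v,a)\in\mathbb R^d\times(0,\infty):\ m+bA^{-1}v/a\in B\}.$$
Then
$$F(\theta):=\mathbb P\big(m+e^\theta(\mathbf I-m)\in B\big)=\mathbb P(T_\theta V\in E).$$
By (4.7), Taylor's formula and the uniqueness of Fourier transforms,
$$F(\theta)-F(0)=\int_0^\theta\lambda_1(T_{-s}E)\,\mathrm ds=\theta\lambda_1(E)+\int_0^\theta(\theta-s)\lambda_2(T_{-s}E)\,\mathrm ds .$$
The first expression and (4.10) give (4.2). The second gives
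$$|F(\theta)-F(0)-\theta\lambda_1(E)|\le1050\,d\,\theta^2 .$$

By (2.1), $\mathbb P(\mathbf J_m\in B)=\mathbb EF(\Theta)$ with $\Theta:=\log(G/\beta)$. The usual bounds on the digamma function $\psi$ give
$$|\mathbb E\Theta|=\log\beta-\psi(\beta)\le\frac1\beta,\qquad\operatorname{Var}\Theta=\psi'(\beta)\le\frac1\beta+\frac1{\beta^2}.$$
Therefore
$$|\mathbb P(\mathbf J_m\in B)-\mathbb P(\mathbf I\in B)|\le\frac{24\sqrt d}{\beta}+1050\,d\Big(\frac1\beta+\frac2{\beta^2}\Big)\le\frac{1200\,d}{\beta}.$$

*Proof of Part (ii).* Replace $\mathbb X$ by $\mathbb X\times\mathbb R^d$, and $\sigma$ by its product with the standard Gaussian law. The marginal on $\mathbb X$ of the corresponding gamma measure has shape $\sigma$. The means $\mathbf I_k$ of the kernels $\mathbf h_k(x,v):=\mathbf h(x)+v/k$ converge a.s. to $\mathbf I$. Each set $\{\mathbf h_k\in H\}$, with $H$ a hyperplane, is null. So Lemma 3.2 provides centers $m_k$, and Part (i) gives
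$$d_{TV}\big(\mathbf I_k,\ (1-G/\beta)m_k+(G/\beta)\mathbf I_k\big)\le1200\,d/\beta<1 .$$
If $\|m_k\|\to\infty$ along a subsequence, the second vector tends to infinity a.s., since $G\ne\beta$ a.s. The distance would then tend to one. Hence $(m_k)$ is bounded, and a subsequence converges to some $m$. Both inequalities pass to the limit by lower semicontinuity. □

**Remark 4.2.** The point $m$ cannot be replaced by $\mathbb E\mathbf I$. Let $d=1$ and let $\mathbf h$ be the indicator of a set $B$ with $\sigma(B)=a$. Then $\mathbf I\ge0$, $\mathbb E\mathbf I=a/\beta$, and
$$\beta\mathbf J_{a/\beta}=\gamma(B)+a(1-G/\beta).$$
As $a\to0$ with $\beta$ fixed, $\gamma(B)/a\to0$ in probability. So $\mathbb P(\mathbf J_{a/\beta}<0)\to\mathbb P(G>\beta)$, which is close to $1/2$ for large $\beta$.

### 4.2. The lower bound

**Theorem 4.3.** *For all $d\in\mathbb N$ and $\beta>0$ there are a measure $\sigma$ of total mass $\beta$ on a finite set, and an $\mathbb R^d$-valued kernel $\mathbf h$, such that:*

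*(i) If $d\ge2$ and $\beta\ge2$, then $d_c(\mathbf I,Q)\ge c\min\{1,d/\beta\}$ for all $Q\in\mathcal D_d$.*

*(ii) In all cases, $d_{TV}(\mathbf I,Q)\ge c\min\{1,d/\beta\}$ for all $Q\in\mathcal D_d$.*

*Proof of Part (i).* Take $k:=\lfloor\min\{d,\beta\}/2\rfloor$, so that $\ell\ge\min\{d,\beta\}/16$. Let $\mathbf I$ be the vector $\mathbf X$ of (3.3), completed by zeros. Projections preserve infinite divisibility, so we may work in $\mathbb R^{2k}$. Let $\rho(Q)$ be the supremum of $|Q(E)-\mathbb P(\mathbf X\in E)|$ over the convex sets
$$E=\{x:\ x_i\ge a_i\text{ for all }i,\ \ s_1(x)\ge b_1,\ \ s_2(x)\ge b_2\},\qquad a_i,b_j\in[-\infty,\infty).$$
We prove that $\rho(Q)\ge c\ell/\beta$ for all $Q\in\mathcal D_{2k}$.

If $Q_n\to Q$ weakly, then $\limsup_n\rho(Q_n)\le\rho(Q)$. Indeed, for any $\delta>0$ and large $n$, convergence in the Prokhorov metric places $Q_n(E)$ between $Q(E_+)-\delta$ and $Q(E_-)+\delta$, uniformly in $E$. Here $E_\pm$ is obtained by shifting all thresholds by $\pm2k\delta$. Moreover the variables $X_i$ and $s_j(\mathbf X)$ have uniformly continuous distribution functions.

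Compound Poisson laws are weakly dense in $\mathcal D_{2k}$ (Sato (1999), Corollary 8.8). We may therefore assume that $Q$ is the law of the sum $W$ of the points of a Poisson process with finite intensity measure $\nu$. Let $\epsilon>0$ satisfy $\rho(Q)\le\epsilon$. It suffices to show that $\epsilon\ge c\ell/\beta$, and we may assume that $\epsilon$ is smaller than any given absolute constant. Put
$$q_j(z):=\min\{1,|s_j(z)|/\sqrt\ell\},\qquad j=1,2.$$

*Step 1: $\int q_j^2\,\mathrm d\nu\le C$.* By Lemma 3.4(i) and Chebyshev's inequality,
$$\mathbb P(|s_j(W)-\ell|\le4\sqrt\ell)\ge15/16-2\epsilon\ge0.9 .$$
For $0\le t\le1/(8\sqrt\ell)$ it follows that
$$\exp\Big(-\int(1-\cos ts_j)\,\mathrm d\nu\Big)=|\mathbb Ee^{its_j(W)}|\ge0.9\cos(1/2)-0.1\ge1/2 .$$
Take logarithms, average over $t$, and use $1-a^{-1}\sin a\ge c\min\{1,a^2\}$.

*Step 2: A constraint on the negative jumps.* Put $u(z):=s_2(z)^-$. Let $w:\mathbb R^{2k}\to[0,1]$ be measurable and vanish on $\{u=0\}$, and suppose that $\|w\|_2^2:=\int w^2\mathrm d\nu\le1$. Let $Z$ be compound Poisson with Lévy measure $w\nu$, independent of $W$.

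The Poisson process with intensity $(1+w)\nu$ has density
$$D=e^{-\int w\,\mathrm d\nu}\prod_j(1+w(z_j))$$
with respect to the one with intensity $\nu$, where the $z_j$ are the points of the process. We have $\operatorname{Var}D=e^{\|w\|_2^2}-1\le2\|w\|_2^2$. Since $\mathbb P(W\notin K)\le\epsilon$, the Cauchy-Schwarz inequality gives
$$\mathbb P(W+Z\notin K)=\mathbb E[D\,\mathbf 1\{W\notin K\}]\le\epsilon+\sqrt{2\epsilon}\,\|w\|_2 .$$
On the other hand, conditioning on $Z$ and using Lemma 3.4(ii),
$$\mathbb P(W+Z\notin K)\ge c\,\mathbb E\min\{1,U\}^{1/4}-\epsilon,\qquad U:=-s_2(Z)\ge0 .$$
For $\lambda\ge1$ we have $1-e^{-\lambda U}\le\lambda^{1/4}\min\{1,U\}^{1/4}$. Taking expectations, we find an absolute constant $C_1$ such that
$$1-\exp\Big(-\int w\,(1-e^{-\lambda u})\,\mathrm d\nu\Big)\le C_1\lambda^{1/4}\big(\epsilon+\sqrt\epsilon\,\|w\|_2\big).$$
Put $\Lambda:=(4C_1)^{-4}\epsilon^{-2}$, which we may assume to be at least one. For $\lambda\le\Lambda$ the right-hand side is at most $1/2$. Since $1-e^{-a}\ge\min\{1,a\}/2$ for $a\ge0$, we obtain
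$$\int w\min\{1,\lambda u\}\,\mathrm d\nu\le4C_1\lambda^{1/4}\big(\epsilon+\sqrt\epsilon\,\|w\|_2\big)\le2,\qquad1\le\lambda\le\Lambda. \tag{4.11}$$

*Step 3: Jumps with $s_1s_2<0$ are negligible.* By Step 1, we may take $w=c\,q_1\mathbf 1\{u>0\}$ and $\lambda=\Lambda$ in (4.11). This gives
$$\int_{\{u\le1/\Lambda\}}q_1u\,\mathrm d\nu\le C/\Lambda\le C\epsilon^2. \tag{4.12}$$

Next let $1/\Lambda\le a\le1$ and $N:=\nu(u>a)$. Take $\lambda=1/a$ and $w=\mathbf 1\{u>a\}/\max\{1,\sqrt N\}$. If $N\le1$, then (4.11) yields $N\le Ca^{-1/4}(\epsilon+\sqrt{\epsilon N})$. If $N>1$, it yields $\sqrt N\le Ca^{-1/4}\sqrt\epsilon$. In both cases $N\le C\epsilon a^{-1/2}$. Hence
$$\int_{\{u>1/\Lambda\}}\min\{1,u\}\,\mathrm d\nu=\int_0^1\nu\big(u>\max\{a,1/\Lambda\}\big)\,\mathrm da\le C\epsilon. \tag{4.13}$$

On $\{s_2<0\}$ we have $q_2\le2\min\{1,u\}$, because $\ell\ge1/4$. Combining (4.12) and (4.13), and then exchanging the roles of $s_1$ and $s_2$, we get
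$$\int_{\{s_1s_2<0\}}q_1q_2\,\mathrm d\nu\le C\epsilon. \tag{4.14}$$

*Step 4: Comparing covariances.* We use the interpolation of Houdré et al. (1998). For $\theta\in[0,1]$, let $(W_\theta,W'_\theta)$ be the compound Poisson vector in which jumps $(z,z)$ occur with intensity $\theta\nu(\mathrm dz)$, while jumps $(z,0)$ and $(0,z)$ each occur with intensity $(1-\theta)\nu(\mathrm dz)$. Its two components have law $Q$. They are independent for $\theta=0$ and equal for $\theta=1$.

Put $F_j:=f\circ s_j$ and $\nabla_zF(x):=F(x+z)-F(x)$. Differentiating $\mathbb E[F_1(W_\theta)F_2(W'_\theta)]$ in $\theta$ gives
$$\operatorname{Cov}(F_1(W),F_2(W))=\int_0^1\!\!\int\mathbb E\big[\nabla_zF_1(W_\theta)\,\nabla_zF_2(W'_\theta)\big]\,\nu(\mathrm dz)\,\mathrm d\theta .$$
Since $f$ is non-decreasing, the integrand is non-negative when $s_1(z)s_2(z)\ge0$. Moreover $|\nabla_zF_j|\le2q_j(z)$. By (4.14), the covariance is at least $-C\epsilon$.

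Finally, $(f+1)/2$ is an average of indicators of half-lines $[b,\infty)$. So replacing $W$ by $\mathbf X$ changes the covariance by at most $12\epsilon$. Lemma 3.4(iii) now gives $c\ell/\beta\le C\epsilon$.

*Proof of Part (ii).* By Part (i) we may assume that $d=1$ or $\beta<2$. Then $\min\{1,d/\beta\}\le5/(\beta+3)$, so a one-dimensional example with distance at least $c/(\beta+3)$ suffices.

Let $\sigma$ give mass $\beta/2$ to each of $\pm1$, and let $\mathbf h(x):=\sqrt{\beta+1}\,x$. Then $\mathbf I$ has a symmetric beta law, with characteristic function
$$\phi(t)=\prod_{n\ge1}\big(1-(\beta+1)t^2/j_n^2\big).$$
Here the $j_n$ are the positive zeros of the Bessel function of order $(\beta-1)/2$. Put $x_n:=(\beta+1)/(4j_n^2)$. Rayleigh's formulas give
$$\sum_nx_n=\frac18,\qquad\sum_nx_n^2=\frac1{32(\beta+3)};$$
see Watson (1944), Chapter XV, for these facts. Thus $\phi(1)=\prod_n(1-4x_n)\ge1/2$. Since $4\log(1-x)\ge\log(1-4x)+6x^2$ for $0\le x<1/4$,
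$$\phi(1/2)^4-\phi(1)\ge6\,\phi(1)\sum_nx_n^2\ge\frac3{32(\beta+3)}.$$
Every infinitely divisible characteristic function satisfies $|\hat Q(1)|\ge|\hat Q(1/2)|^4$, because $1-\cos2a\le4(1-\cos a)$. As $|\hat Q-\phi|\le2d_{TV}(\mathbf I,Q)$, we conclude that $10\,d_{TV}(\mathbf I,Q)\ge3/(32(\beta+3))$. □

## 5. Applications

The first two corollaries are Theorem 4.1 for particular parameters. In both, any $m$ will do when the stated bound is at least one.

**Corollary 5.1** (Posterior means). *Assume (1.1). For every sample $u_1,\dots,u_n\in\mathbb X$ there is $m\in\mathbb R^d$ such that the posterior law of $\mathbf I$ is within total variation distance $1200\,d/(n+\beta)$ of the law of*
$$m+\frac1{n+\beta}\Big(\sum_{j=1}^nE_j\,(\mathbf h(u_j)-m)+\int(\mathbf h-m)\,\mathrm d\gamma\Big).$$
*Here the $E_j$ are independent standard exponential variables, independent of $\gamma$.*

No assumption is made on the data. The statement also holds with $\sigma=0$ and $n\ge1$, which is the Bayesian bootstrap of Rubin (1981).

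**Corollary 5.2** (Linear transformations of Dirichlet vectors). *Let $(Y_1,\dots,Y_n)$ have the Dirichlet law with parameters $\alpha_1,\dots,\alpha_n$, and put $\beta:=\sum_j\alpha_j$. Let $G_1,\dots,G_n$ be independent gamma variables with shapes $\alpha_1,\dots,\alpha_n$ and rate one. For all $x_1,\dots,x_n\in\mathbb R^d$ there is $m\in\mathbb R^d$ such that*
$$d_{TV}\Big(\sum_jY_jx_j,\ \ m+\frac1\beta\sum_jG_j(x_j-m)\Big)\le\frac{1200\,d}{\beta}.$$

For $\alpha_j=1$, this extends the rate $d/n$ of Theorem 1.1 from coordinate projections to all $d$-dimensional linear images of the simplex. If the $x_j$ affinely span $\mathbb R^d$, the density of $\sum_jY_jx_j$ is the normalized B-spline with these knots. So every such B-spline is within $2400\,d/n$ in $L^1$ of a shifted convolution of exponential laws on rays. This is a uniform quantitative counterpart of the limit theorems of Curry and Schoenberg (1966) and Dahmen and Micchelli (1981).

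**Corollary 5.3** (Pitman-Yor means). *Let $\eta_{\alpha,\theta}$ be a Pitman-Yor random probability measure with $0<\alpha<1$ and $\theta>0$. Suppose that $\int\|\mathbf h\|\,\mathrm d\eta_{\alpha,\theta}<\infty$ a.s. Then $\int\mathbf h\,\mathrm d\eta_{\alpha,\theta}$ is within total variation distance $1200\,d/\theta$ of an infinitely divisible law.*

*Proof.* By Proposition 22 in Pitman and Yor (1997), $\eta_{\alpha,\theta}$ has the law of $\sum_jD_j\eta^{(j)}$. Here $(D_j)$ is Poisson-Dirichlet with parameters $(0,\theta)$, and the $\eta^{(j)}$ are independent copies of $\eta_{\alpha,0}$, independent of $(D_j)$. So the vector is an absolutely convergent Dirichlet-Ferguson mean whose parameter is $\theta$ times the law of $\int\mathbf h\,\mathrm d\eta_{\alpha,0}$, as observed in James et al. (2008). Apply Theorem 1.2. □

Since $\mathbf J_m$ is a sum of arbitrarily many independent and identically distributed vectors, classical limit theorems can be transferred to $\mathbf I$ at a cost $O(d/\beta)$. We illustrate this with the Gaussian case.

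**Corollary 5.4.** *Suppose that $\int\mathbf h\,\mathrm d\sigma=0$, that $\beta^{-2}\int\mathbf h\mathbf h^T\mathrm d\sigma=\mathrm{Id}$, and that $L:=\beta^{-3}\int\|\mathbf h\|^3\mathrm d\sigma<\infty$. If $\mathbf N$ is a standard Gaussian vector, then $d_c(\mathbf I,\mathbf N)\le Cd^{1/4}L$.*

*Proof.* Jensen's inequality gives $L\ge d^{3/2}\beta^{-1/2}$, so we may assume that $\beta>1200\,d$. Take $m$ from Theorem 4.1(ii).

We first show that $\|m\|\le C\sqrt d$. Let $v$ be a unit vector with $m=\|m\|v$. The vector $\mathbf I$ is centered with covariance $\frac\beta{\beta+1}\mathrm{Id}$, so $|\langle\mathbf I,v\rangle|\le4$ with probability at least $15/16$. By (4.2) with $\theta=1/(48\sqrt d)$, we have $|\langle m+e^\theta(\mathbf I-m),v\rangle|\le4$ with probability at least $7/16$. These two events intersect. Hence $(e^\theta-1)\|m\|\le4+4e^\theta$, as required.

The vector $\mathbf J_m$ is centered with covariance $\Sigma:=\mathrm{Id}+mm^T/\beta$. The centered Gaussian law with covariance $\Sigma$ is within total variation distance $\|m\|^2/\beta\le Cd/\beta$ of $\mathbf N$. Splitting $\gamma$ into $n$ independent gamma measures with shape $\sigma/n$ writes $\mathbf J_m$ as a sum of $n$ independent copies of a centered vector $Y_n$. By the cumulant formula of Section 2, applied to $\|\mathbf h-m\|$,
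$$\limsup_{n\to\infty}n\,\mathbb E\|Y_n\|^3\le C\beta^{-3}\int\|\mathbf h-m\|^3\mathrm d\sigma\le CL .$$
By Bentkus (2003), the convex distance between such a sum and the Gaussian law with the same mean and covariance is at most $Cd^{1/4}n\,\mathbb E\|\Sigma^{-1/2}Y_n\|^3$. Since $\Sigma\ge\mathrm{Id}$ and $d/\beta\le L$, the claim follows from (4.1). □

In the setting of Theorem 5.3(ii) of Torrisi (2023), $d$ is fixed, $\beta$ is of order $C_{1M}^2$, and the kernels are $O(C_{1M})$. The covariance matrices converge to a positive definite limit at rate $O(C_{1M}^{-1})$. After a linear change of variables, Corollary 5.4 gives the rate $O(C_{1M}^{-1})$ in the convex distance. This confirms that the rate $O(C_{1M}^{-1/2})$ obtained there is suboptimal, as that paper expected.

## 6. Appendix

### 6.1. Proof of Lemma 3.2

There is $\delta>0$ such that
$$\sigma(|\langle v,\mathbf h\rangle-a|>\delta)\ge\kappa d+\delta\qquad\text{for all }\|v\|=1,\ a\in\mathbb R .$$
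Otherwise, compactness and Fatou's lemma would give a unit vector $v$ and $a\in[-\infty,\infty]$ with $\sigma(\langle v,\mathbf h\rangle\ne a)\le\kappa d$, contrary to the hypothesis.

For $m\in\mathbb R^d$ and invertible $A$, put
$$\Phi(m,A):=\int\log\big(1+\|A(\mathbf h-m)\|^2\big)\,\mathrm d\sigma-2\kappa\log|\det A| .$$
This function is finite by (1.1). It is continuously differentiable, because the derivatives of the integrand are bounded, locally uniformly in $(m,A)$. Choosing for $v$ a top right singular vector of $A$, we get
$$\Phi(m,A)\ge(\kappa d+\delta)\log\big(1+\delta^2\|A\|_{op}^2\big)-2\kappa\log|\det A| .$$
Since $|\det A|\le\|A\|_{op}^d$, the norm $\|A\|_{op}$ is bounded on each sublevel set of $\Phi$. It follows that $|\det A|$ is bounded away from zero there, and then, by Fatou's lemma, that $m$ is bounded. So $\Phi$ attains its minimum. Differentiating along $m+sv$ and $(\mathrm{Id}+sB)A$ at $s=0$, for arbitrary vectors $v$ and matrices $B$, gives (3.2). □

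### 6.2. Proof of Lemma 3.3

We write the gamma integral as a mixture of linear combinations of smooth independent variables. The weight $H$ is then the one behind the matrix Fisher information inequality of Zamir (1998). Its second moment is controlled by rank-one updates of a resolvent, a familiar device in random matrix theory (see, e.g., Srivastava and Vershynin (2013)).

*Step 1: A representation of the gamma measure.* Let $\mathcal P=\{(s_j,x_j)\}$ be a Poisson process on $(0,1)\times\mathbb X$ with intensity
$$\frac{(1-\sqrt s)^2}{2s}\,\mathrm ds\,\tau(\mathrm dx).$$
Let the $\xi_j$ be independent variables with density $a^2e^{-a}/2$ on $(0,\infty)$, independent of $\mathcal P$. The substitution $p=s^{-1/2}$ shows that the points $(\xi_j\sqrt{s_j},x_j)$ have intensity
$$\Big(\int_1^\infty\frac{a^2}2e^{-ap}(p-1)^2\,\mathrm dp\Big)\mathrm da\,\tau(\mathrm dx)=a^{-1}e^{-a}\,\mathrm da\,\tau(\mathrm dx).$$
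Put $v_j:=\sqrt{s_j}\,z(x_j)$. By (1.1), $\sum_j\|v_j\|<\infty$ a.s. The vector $V:=\sum_j\xi_jv_j$ has the required law. Let $B:=\sum_jv_jv_j^T$.

*Step 2: $\mathbb E\operatorname{Tr}B^{-1}\le2n$.* For $\delta>0$ put $R:=(B+\delta\,\mathrm{Id})^{-1}$. Then
$$n/\delta\ge\operatorname{Tr}R\ge\operatorname{Tr}(RBR)=\sum_j\|Rv_j\|^2 .$$
Adding a term $vv^T$ to $B$ changes $Rv$ into $Rv/(1+\langle v,Rv\rangle)$. The Mecke equation (Last and Penrose (2018), Theorem 4.1) therefore gives
$$\mathbb E\operatorname{Tr}R\ge\frac12\,\mathbb E\int\|Rz\|^2\int_0^1\frac{(1-\sqrt s)^2}{(1+s\langle z,Rz\rangle)^2}\,\mathrm ds\,\mathrm d\tau .$$
The inner integrand is a product of two non-increasing functions of $s$, whose integrals are $1/6$ and $1/(1+\langle z,Rz\rangle)$. By Chebyshev's integral inequality,
$$\mathbb E\operatorname{Tr}R\ge\frac1{12}\,\mathbb E\int\frac{\|Rz\|^2}{1+\langle z,Rz\rangle}\,\mathrm d\tau .$$
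Put $a:=\langle\tilde z,R\tilde z\rangle$ and $p:=\|\tilde z\|^2\le1$. Using $\lambda\ge1$ and the Cauchy-Schwarz inequality, we have for $p>0$
$$\frac{\|Rz\|^2}{1+\langle z,Rz\rangle}\ge\frac{\|R\tilde z\|^2}{1+a}\ge\frac{a^2}{p(1+a)}\ge\frac{a^2}{p+a}\ge a-p .$$
The resulting bound is trivial for $p=0$. By hypothesis, $\int(a-p)\,\mathrm d\tau=24(\operatorname{Tr}R-n)$. Hence $\mathbb E\operatorname{Tr}R\ge2(\mathbb E\operatorname{Tr}R-n)$, that is, $\mathbb E\operatorname{Tr}R\le2n$. Letting $\delta\downarrow0$ shows that $B$ is a.s. invertible and proves the claim.

*Step 3: The weight.* The variables $\zeta_j:=1-2/\xi_j$ have mean zero and variance one. They satisfy $\mathbb E[\zeta_jg(\xi_j)]=\mathbb Eg'(\xi_j)$ whenever $g$ is bounded with bounded continuous derivative. Define
$$H:=\sum_j\zeta_jB^{-1}v_j .$$
Given $\mathcal P$, this series converges in $L^2$, with mean zero and $\mathbb E[\|H\|^2\,|\,\mathcal P]=\operatorname{Tr}B^{-1}$. Moreover,
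$$\mathbb E[He^{i\langle t,V\rangle}\,|\,\mathcal P]=\sum_jB^{-1}v_j\,i\langle t,v_j\rangle\,\mathbb E[e^{i\langle t,V\rangle}\,|\,\mathcal P]=it\,\mathbb E[e^{i\langle t,V\rangle}\,|\,\mathcal P].$$
Taking expectations completes the proof. □

### 6.3. Proof of Lemma 3.4

*Proof of Part (i).* The variable $S_j:=s_j(\mathbf X)$ is $\beta$ times a beta variable with parameters $(\ell,\beta-\ell)$. Its mean is $\ell$ and its variance is $v:=\ell(\beta-\ell)/(\beta+1)$. This lies in $[\ell/2,\ell]$, since $\ell\le\beta/8$ and $\beta\ge2$.

*Proof of Part (ii).* The variable $G_0$ has mean at least $3\beta/4$ and variance at most $\beta$. So Cantelli's inequality gives $\mathbb P(G_0\ge\beta/2)\ge1/9$. On this event $X_i\le2G_i$ for all $i$. Also $\mathbb P(2G_i<a)\ge c\min\{1,a\}^{1/4}$ for $a\ge0$ and $i\ge1$. By independence,
$$\mathbb P(\mathbf X+z\notin K)\ge\frac19\Big(1-\exp\Big(-c\sum_i\min\{1,z_i^-\}^{1/4}\Big)\Big).$$
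By subadditivity, the sum is at least $\min\{1,s_j(z)^-\}^{1/4}$.

*Proof of Part (iii).* We have $S_2=(\beta-S_1)Y$, where $Y$ is independent of $S_1$ and has the beta law with parameters $(\ell,\beta-2\ell)$. Consider the operator
$$\mathsf Pg(a):=\mathbb E[g(S_2)\,|\,S_1=a]=\mathbb Eg((\beta-a)Y)$$
on the $L^2$ space of the law of $S_1$. It is self-adjoint, since $(S_1,S_2)$ is exchangeable. It maps a polynomial of degree $n$ to a polynomial of degree $n$, multiplying the leading coefficient by $(-1)^n\mathbb EY^n$. So these numbers are its eigenvalues on the complete system of orthogonal polynomials. In particular, its norm on centered functions is
$$\varrho:=\mathbb EY=\frac{\ell}{\beta-\ell},$$
and $p(a):=a-\ell$ satisfies $\mathsf Pp=-\varrho p$.

We next show that $8\sqrt\ell f$ is close to $p$. Let $G:=\sum_{i=0}^{2k}G_i$ and $g:=\mathbf 1_{\{1,\dots,k\}}-\ell/\beta$. Then $Gp(S_1)/\beta$ is the gamma integral of $g$, with $|g|\le1$, $\int g\,\mathrm d\sigma=0$ and $\int g^2\mathrm d\sigma\le\ell$. Since $G$ is independent of $S_1$ and $\mathbb EG^4\ge\beta^4$, the cumulant formula gives
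$$\mathbb Ep(S_1)^4\le3\ell^2+6\ell\le27\ell^2 .$$
Moreover $|8\sqrt\ell f-p|\le p^2/(32\sqrt\ell)$. Hence
$$\|8\sqrt\ell f-p\|_2^2\le27\ell/1024\le v/16 .$$
We may thus write $8\sqrt\ell\,(f-\mathbb Ef(S_1))=p+e$, with $e$ centered and $\|e\|_2\le\sqrt v/4$. It follows that
$$64\,\ell\operatorname{Cov}(f(S_1),f(S_2))=\langle p+e,\mathsf P(p+e)\rangle\le\varrho v\Big(-1+\frac12+\frac1{16}\Big)\le-\frac7{32}\,\frac{\ell^2}{\beta}.\qquad\square$$

## References

Arak, T. V. and Zaitsev, A. Yu. Uniform limit theorems for sums of independent random variables. *Proc. Steklov Inst. Math.*, **174** (1988).

Bentkus, V. On the dependence of the Berry-Esseen bound on dimension. *J. Statist. Plann. Inference*, **113**, 385–402 (2003).

Cifarelli, D. M. and Regazzini, E. Distribution functions of means of a Dirichlet process. *Ann. Statist.*, **18**, 429–442 (1990). Correction: **22**, 1633–1634 (1994).

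Curry, H. B. and Schoenberg, I. J. On Pólya frequency functions IV: The fundamental spline functions and their limits. *J. Analyse Math.*, **17**, 71–107 (1966).

Dahmen, W. and Micchelli, C. A. On the limits of multivariate B-splines. *J. Analyse Math.*, **39**, 256–278 (1981).

Diaconis, P. and Freedman, D. A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.*, **23**, 397–423 (1987).

Diaconis, P. and Kemperman, J. Some new tools for Dirichlet priors. In *Bayesian Statistics 5*, pp. 97–106. Oxford Univ. Press (1996).

Dudley, R. M., Sidenko, S., and Wang, Z. Differentiability of $t$-functionals of location and scatter. *Ann. Statist.*, **37**, 939–960 (2009). Long version: arXiv:0801.3052.

Dümbgen, L., Samworth, R. J., and Wellner, J. A. Bounding distributional errors via density ratios. *Bernoulli*, **27**, 818–852 (2021).

Feigin, P. D. and Tweedie, R. L. Linear functionals and Markov chains associated with Dirichlet processes. *Math. Proc. Cambridge Philos. Soc.*, **105**, 579–585 (1989).

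Ferguson, T. S. A Bayesian analysis of some nonparametric problems. *Ann. Statist.*, **1**, 209–230 (1973).

Flint, I. and Torrisi, G. L. An integration by parts formula for functionals of the Dirichlet-Ferguson measure, and applications. *Potential Anal.*, **58**, 703–730 (2023).

Houdré, C., Pérez-Abreu, V., and Surgailis, D. Interpolation, correlation identities, and inequalities for infinitely divisible variables. *J. Fourier Anal. Appl.*, **4**, 651–668 (1998).

James, L. F., Lijoi, A., and Prünster, I. Distributions of linear functionals of two parameter Poisson-Dirichlet random measures. *Ann. Appl. Probab.*, **18**, 521–551 (2008).

Kent, J. T. and Tyler, D. E. Redescending $M$-estimates of multivariate location and scatter. *Ann. Statist.*, **19**, 2102–2119 (1991).

Kolmogorov, A. N. Two uniform limit theorems for sums of independent random variables. *Theory Probab. Appl.*, **1**, 384–394 (1956).

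Last, G. and Penrose, M. *Lectures on the Poisson Process*. Cambridge Univ. Press (2018).

Lijoi, A. and Prünster, I. Distributional properties of means of random probability measures. *Stat. Surv.*, **3**, 47–95 (2009).

Lijoi, A. and Regazzini, E. Means of a Dirichlet process and multiple hypergeometric functions. *Ann. Probab.*, **32**, 1469–1495 (2004).

Pitman, J. and Yor, M. The two-parameter Poisson-Dirichlet distribution derived from a stable subordinator. *Ann. Probab.*, **25**, 855–900 (1997).

Rubin, D. B. The Bayesian bootstrap. *Ann. Statist.*, **9**, 130–134 (1981).

Sato, K. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge Univ. Press (1999).

Srivastava, N. and Vershynin, R. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, **41**, 3081–3111 (2013).

Torrisi, G. L. Quantitative multidimensional central limit theorems for means of the Dirichlet-Ferguson measure. *ALEA Lat. Am. J. Probab. Math. Stat.*, **20**, 825–860 (2023).

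Watson, G. N. *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge Univ. Press (1944).

Zaitsev, A. Yu. An example of a distribution whose set of $n$-fold convolutions is uniformly separated from the set of infinitely divisible laws in the sense of the variation distance. *Theory Probab. Appl.*, **36**, 419–425 (1991).

Zamir, R. A proof of the Fisher information inequality via a data processing argument. *IEEE Trans. Inform. Theory*, **44**, 1246–1250 (1998).
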